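\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dKY}{d_{\mathrm{KY}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title{Out of Unison: A Sharp Transition to Chaos for SGD\\
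\Large Synchronization and random attractors in high-dimensional logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study streaming stochastic gradient descent (SGD) with constant learning rate $\gamma/d$ on well-specified logistic regression in dimension $d$. The data are Gaussian, with any covariance of average eigenvalue one and bounded condition number. Time tends to infinity first, and the dimension second. The limiting risk is an analytic function of $\gamma$. Nevertheless, SGD has a phase transition at an explicit $\gamma_c\in(8,12)$ that depends only on the signal strength. Below $\gamma_c$, any two runs on the same data stream merge exponentially fast. Above $\gamma_c$, the top Lyapunov exponent is positive, and any two distinct runs spend most of their time near an explicit positive distance. This chaos is extensive. We compute the fraction of Lyapunov exponents that are positive, and their sum; neither depends on the covariance. Given the entire data stream, the law of the iterate has Hausdorff dimension of order $d$, which we identify with the Kaplan--Yorke dimension up to a bounded error and compute to leading order for isotropic data.
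\end{abstract}

\section{Introduction}

A stochastic optimization algorithm is usually judged by its learning curve, the value of a risk $\mathcal{R}(X_k)$ along the iterates. In high dimensions this curve can be computed. Collins-Woodfin, Paquette, Paquette and Seroussi \cite{CPPS} showed that $O(d)$ steps of streaming SGD on a multi-index model with general covariance follow a system of ODEs. They used it to derive learning rate thresholds in terms of the average eigenvalue of the covariance. For logistic regression, they observed that maximum likelihood has a phase transition \cite{CS}, while the SGD dynamics seem to have none.

A learning curve leaves a basic question unanswered: \emph{is the trained model a function of the data?} If it is, then the initialization, a rounding error or a wrong label is eventually forgotten. The standard arguments for this property require a learning rate small enough that each step is nonexpansive \cite{HRS,DDB}. They do not tell us where the property fails, or what replaces it.

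We answer both questions for logistic regression. The limiting risk is indeed analytic in the learning rate. There is a phase transition all the same, and it appears when two runs are given the same data.

\paragraph{Key contributions:} Under Assumptions \ref{as:data} and \ref{as:label} below, we prove the following.
\begin{itemize}
\item The ODEs converge to a unique equilibrium at \emph{every} learning rate, and this equilibrium describes the stationary law of SGD (Proposition \ref{prop:one} and Theorem \ref{thm:one}).
\item A single critical learning rate $\gamma_c$ separates global synchronization from chaos. In the chaotic phase we find the top Lyapunov exponent and the distance between two runs (Theorem \ref{thm:two}).
\item We find the limiting fraction of unstable directions and their total expansion rate. These do not depend on the covariance. The formula applies to other single-index losses with bounded second derivative when the stationary curvature distribution converges (Theorem \ref{thm:vol}).
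\item In the chaotic phase the data determine a random set of models whose dimension is of order $d$ and obeys the Kaplan--Yorke formula up to $O(1)$ (Theorem \ref{thm:dim}).
\end{itemize}

\paragraph{High-dimensional structure.}
Let $\sigma(x)=(1+e^{-x})^{-1}$. The samples $(a_k,y_k)$ are independent copies of a pair $(a,y)\in\R^d\times\{0,1\}$.

\begin{assumption}[Data]\label{as:data}
We have $a\sim N(0,K)$, where $\tr K=d$ and the eigenvalues $\lambda_i$ of $K$ lie in $[1/\bar K,\bar K]$.
\end{assumption}

\begin{assumption}[Labels]\label{as:label}
We have $\Pr(y=1\mid a)=\sigma(\ip{a,X^\star})$, where $\ip{X^\star,KX^\star}=q_\star>0$.
\end{assumption}

The condition $\tr K=d$ is a normalization. Without it, rescaling $a$ and $X$ turns $\gamma$ into $\gamma\tr(K)/d$.

\paragraph{Notation.}
The numbers $\bar K$, $q_\star$ and $\gamma>0$ are fixed. Positive constants $c,C$ and errors $o(1)$ as $d\to\infty$ may depend on them, but are uniform in $K$ and $X^\star$. Constants do not depend on $d$, except where stated in Section \ref{sec:dim}. We work in an eigenbasis of $K$, and $Z$ is a standard normal variable.

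\paragraph{Streaming SGD as a random dynamical system.}
For the risk $\mathcal R(X)=\E[\log(1+e^{\ip{a,X}})-y\ip{a,X}]$, SGD is the recursion
\begin{equation}\label{eq:sgd}
X_k=F_k(X_{k-1}),\qquad F_k(X)=X-\frac{\gamma}{d}\big(\sigma(\ip{a_k,X})-y_k\big)a_k .
\end{equation}
A second run $X_k'=F_k(X'_{k-1})$ always uses the same samples. Infinitesimal perturbations are transported by the Jacobians
\begin{equation}\label{eq:J}
J_k=\Id-\frac{\kappa_k}{d}a_ka_k^T,\qquad \kappa_k=\gamma\sigma'(\ip{a_k,X_{k-1}}).
\end{equation}
For each $d$ the chain \eqref{eq:sgd} has a unique stationary law $\Pi$ (Lemma \ref{lem:erg}). Along a stationary run, the Lyapunov exponents $\ell_1\ge\dots\ge\ell_d$ are defined by the nonrandom limits
\[
\Lambda_j=\ell_1+\dots+\ell_j=\lim_{n\to\infty}\frac1n\log\big\|\textstyle\bigwedge^j(J_n\cdots J_1)\big\| .
\]
Extend the stationary run to all $k\in\mathbb Z$, and let $\Pi_\omega$ be the law of $X_0$ given the whole past data stream $\omega=(a_k,y_k)_{k\le0}$. By martingale convergence, almost surely
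\begin{equation}\label{eq:pull}
\Pi_\omega=\lim_{n\to\infty}(F_0\circ\dots\circ F_{-n+1})_*\Pi\qquad\text{weakly}.
\end{equation}
We call $\Pi_\omega$ the \emph{random attractor}. The trained model is a function of the data exactly when $\Pi_\omega$ is a point mass.

\paragraph{One run.}
Define
\[
b(q)=\E\sigma'(\sqrt qZ),\qquad b_2(q)=\E[\sigma'(\sqrt qZ)^2],\qquad I(m,q)=\E(\sigma(x)-y)^2 .
\]
Here $(x,x^\star)$ is centered Gaussian with $\E x^2=q$, $\E xx^\star=m$ and $\E (x^{\star})^2=q_\star$, and $y$ is Bernoulli with conditional mean $\sigma(x^\star)$. The equilibrium equations, in the unknowns $(u,v,\hat q)$, are
\begin{equation}\label{eq:eq}
u=\frac{b(q_\star)}{b(\hat q)},\qquad v=\frac{\gamma I(uq_\star,\hat q)}{2b(\hat q)},\qquad \hat q=u^2q_\star+v .
\end{equation}
We write $\hat b=b(\hat q)$ and $\hat b_2=b_2(\hat q)$, and set
\[
\chi(\gamma)=\frac{\gamma\hat b_2}{2\hat b}.
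\]

\begin{theorem}[The limiting risk has no transition]\label{thm:one}
Suppose Assumptions \ref{as:data} and \ref{as:label} hold. For every $\gamma>0$, \eqref{eq:eq} has a unique solution, and it is real-analytic in $\gamma$. For $X\sim\Pi$,
\[
\ip{X,KX}\to\hat q\quad\text{and}\quad \ip{X,KX^\star}\to uq_\star\qquad\text{in probability}.
\]
In particular, $\mathcal R(X)$ converges in probability to an analytic function of $\gamma$. The function $\chi$ is strictly increasing, and it equals $1$ at a point $\gamma_c=\gamma_c(q_\star)\in(8,12)$. Moreover, $\gamma_c\to12$ as $q_\star\to\infty$.
\end{theorem}

\subsection{Synchronization and chaos for SGD}

For jointly Gaussian $x,x'\sim N(0,q)$ with $\E(x-x')^2=w$, let $\Psi_q(w)=\E(\sigma(x)-\sigma(x'))^2$. When $\gamma>\gamma_c$, define $D$ and $\mu$ as the unique positive solutions of
\begin{equation}\label{eq:Dmu}
\gamma\Psi_{\hat q}(D)=2\hat bD,\qquad\qquad \frac{\gamma^2\hat b_2}{d}\sum_{i=1}^d\frac{\lambda_i^2}{\gamma\hat b\lambda_i+\mu}=2 .
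\end{equation}
The first equation is treated in Lemma \ref{lem:psi}. The left side of the second decreases in $\mu$ from $2\chi$ to $0$, and its root lies within a factor $\bar K$ of $\gamma\hat b(\chi-1)$.

\begin{theorem}[Sharp transition]\label{thm:two}
Suppose Assumptions \ref{as:data} and \ref{as:label} hold.
\begin{enumerate}
\item[(a)] Let $\gamma<\gamma_c$ and let $d$ be large. Then $\ell_1\le-c/d$, and $\Pi_\omega$ is almost surely a point mass. For any two initial points,
\[
\limsup_{k\to\infty}\frac1k\log\|X_k-X_k'\|\le-\frac cd\qquad\text{almost surely}.
\]
\item[(b)] Let $\gamma>\gamma_c$. Then $d\,\ell_1=\mu+o(1)$, and for every $\eta>0$,
\[
\lim_{d\to\infty}\ \sup_{X_0\ne X_0'}\ \limsup_{n\to\infty}\ \frac1n\sum_{k<n}\Pr\Big(\big|\|X_k-X'_k\|^2-D\big|>\eta\Big)=0 .
\]
\end{enumerate}
\end{theorem}

In (b) the initial distance may be arbitrarily small compared with any function of $d$. Every loss in the stream is smooth and convex, and the order parameters of each run concentrate at an equilibrium.

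\paragraph{Extensive chaos.}
The next result is not specific to logistic regression. For a single-index loss $f(\ip{a,X};y)$, the Jacobians have the form \eqref{eq:J} with $\kappa=\gamma\,\partial_x^2f(\ip{a,X};y)$. For a compactly supported law $\nu$, put
\begin{equation}\label{eq:Phi}
\Phi(s)=\frac12\int\log\big(1-s+s(1-\kappa)^2\big)\,\nu(\dif\kappa),\qquad 0\le s<1 .
\end{equation}

\begin{theorem}[Covariance-free expansion]\label{thm:vol}
Suppose Assumption \ref{as:data} holds, the law of $y$ given $a$ depends only on $\ip{a,X^\star}$, and $\partial_x^2f$ is bounded. Suppose that for each $d$ we are given an ergodic stationary run, and that the conditional law of $\kappa_1$ given $X_0$ converges weakly, in probability, to a nonrandom law $\nu$.
\begin{enumerate}
\item[(a)] If $K=\Id$, then $\Lambda_{\lfloor sd\rfloor}\to\Phi(s)$ for every $s\in(0,1)$.
\item[(b)] For general $K$, if $\Phi'(0)>0$ and $\Phi'(s_*)=0$ for some $s_*\in(0,1)$, then
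\[
\frac{\#\{i:\ell_i>0\}}{d}\to s_*\qquad\text{and}\qquad\sum_{i}\max(\ell_i,0)\to\Phi(s_*)=\max_s\Phi(s).
\]
\end{enumerate}
Logistic regression under Assumption \ref{as:label} satisfies the standing hypotheses, with $\nu$ the law of $\gamma\sigma'(\sqrt{\hat q}Z)$. It satisfies those of (b) whenever $\gamma>\gamma_c$.
\end{theorem}

Thus the covariance moves individual exponents, as \eqref{eq:Dmu} shows, but to leading order it changes neither the number of positive ones nor their sum.

Let $\underline{\dim}\,\Pi_\omega$ be the infimum of the Hausdorff dimensions of Borel sets of positive $\Pi_\omega$-measure, and $\overline{\dim}\,\Pi_\omega$ the same infimum over sets of full measure. The integer part of the Kaplan--Yorke dimension is $\dKY=\max\{j:\Lambda_j\ge0\}$. Let $s_0=\sup\{s<1:\Phi(s)>0\}$.

\begin{theorem}[Dimension of the random attractor]\label{thm:dim}
Suppose Assumptions \ref{as:data} and \ref{as:label} hold and $\gamma>\gamma_c$. For all large $d$, almost surely
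\[
\dKY-C\le\underline{\dim}\,\Pi_\omega\le\overline{\dim}\,\Pi_\omega\le\dKY+1,
\]
with $C$ independent of $d$. Moreover,
\[
\max\Big\{s_*,\frac{s_0}{\lambda_{\max}(K)}\Big\}-o(1)\le\frac{\dKY}{d}\le\frac{s_0}{\lambda_{\min}(K)}+o(1).
\]
\end{theorem}

\begin{remark}[Scope]
We make no claim at $\gamma=\gamma_c$. The transition is in the learning rate, and is distinct from the sample size transition of \cite{CS}. Our labels are sampled, whereas the logistic example of \cite{CPPS} uses the class probabilities as targets.
\end{remark}

\subsection{Related work}

\paragraph{High-dimensional limits of SGD.}
Closed equations for order parameters go back to \cite{SS}. Rigorous limits include \cite{BGJ}, the general covariance theory of \cite{CPPS}, and extensions to product measures \cite{GJ} and to multiple passes \cite{FW}. These describe a run over a finite rescaled horizon. Our starting point, Lemma \ref{lem:ode}, is a variant of the finite-horizon theorem of \cite{CPPS}. The convergence guarantee for logistic regression in \cite{CPPS} requires a small learning rate.

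\paragraph{Stability and chaos in optimization.}
Coupling two runs through their data underlies the stability bounds of \cite{HRS} and the Markov chain analysis of \cite{DDB}. In our setting a step is nonexpansive when $\gamma\|a\|^2/d\le8$, which stops strictly short of $\gamma_c$. Lyapunov exponents at interpolating minima are studied in \cite{CE}, and cycles of full-batch gradient descent on logistic regression in \cite{MOCD}. The closest viewpoint to ours is that of \cite{TKSB}, which models large learning rate training by a chaotic random attractor and bounds generalization by a Lyapunov-type dimension. We prove when such an attractor occurs, and compute its invariants.

\paragraph{Random dynamical systems.}
Detecting chaos through the overlap of two replicas is an idea from statistical physics \cite{DP,SCS}. Extensive Lyapunov spectra of recurrent networks are studied, largely numerically, in \cite{EWA}. Theorem \ref{thm:vol}(a) follows Newman's computation for rotation-invariant matrix products \cite{Newman}; part (b) has no such symmetry to rely on. Ledrappier and Young \cite{LY} proved the Kaplan--Yorke formula for sufficiently nondegenerate random diffeomorphisms of compact manifolds. Our maps act on $\R^d$ and are not injective in the chaotic phase, so we argue directly. We use the covering method of \cite{DO}, negative moments of the two-point motion as in \cite{BS}, and a singular value estimate in the manner of \cite{Falconer}.

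\paragraph{Outline of the paper.}
Section \ref{sec:ex} gives examples and Section \ref{sec:pre} collects the scalar estimates. Section \ref{sec:flow} analyzes the deterministic dynamics of one and two runs. Section \ref{sec:sgd} transfers this analysis to infinite time and proves Theorems \ref{thm:one} and \ref{thm:two}. Sections \ref{sec:vol} and \ref{sec:dim} prove Theorems \ref{thm:vol} and \ref{thm:dim}.

\section{Examples}\label{sec:ex}

\subsection{Identity covariance}
Let $K=\Id$ and $\gamma>\gamma_c$. The concave function
\[
\Phi(s)=\tfrac12\E\log\Big(1-s+s\big(1-\gamma\sigma'(\sqrt{\hat q}Z)\big)^2\Big)
\]
determines all of the invariants above except $D$. Its slope at zero is $\mu=\gamma\hat b(\chi-1)$. Its maximizer is the fraction of unstable directions, and its maximum is their total expansion rate. The attractor has dimension $(s_0+o(1))d$. As $\gamma\downarrow\gamma_c$ the slope at zero vanishes, so $s_0\to0$ by strict concavity. Just above the threshold, both the dimension and the codimension of the attractor are therefore proportional to $d$.

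\subsection{One wrong label}
Start two runs at the same point and flip one label in the second stream. Almost surely the runs differ after that step, and from then on Theorem \ref{thm:two} applies. For $\gamma<\gamma_c$ the error is forgotten exponentially fast. For $\gamma>\gamma_c$ it leaves the two models at squared distance close to $D$ at most later times, although they have the same limiting risk.

\section{Preliminaries}\label{sec:pre}

\subsection{Gaussian integrals of the logistic function}

Put $\beta(q)=\sqrt q\,b(q)$, $b_\star=b(q_\star)$ and $\beta_\star=\beta(q_\star)$. The function $\sigma'=\sigma(1-\sigma)$ is even and decreasing in $|x|$, with $\int\sigma'=1$ and $\int(\sigma')^2=1/6$. Hence $b'<0$. The formula $\beta(q)=(2\pi)^{-1/2}\int\sigma'(x)e^{-x^2/2q}\dif x$ and its analogue for $b_2$ give
\begin{equation}\label{eq:facts}
\beta'>0,\qquad(\sqrt q\,b_2)'>0,\qquad\beta<\frac1{\sqrt{2\pi}},\qquad\frac16<\frac{b_2}{b}<\frac14,\qquad\lim_{q\to\infty}\frac{b_2}b=\frac16 .
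\end{equation}
The lower bound $1/6$ is Chebyshev's association inequality under the density $\sigma'$.

The logistic law is a Gaussian scale mixture \cite{AM}: $\sigma$ is the distribution function of $\sqrt SZ$ for a positive variable $S$ independent of $Z$. Take independent copies $S,S'$ and set
\[
r=\sqrt{q/(q+S)},\qquad r_\star=\sqrt{q_\star/(q_\star+S')},\qquad\rho=m/\sqrt{qq_\star}.
\]
If $y'$ is a conditionally independent Bernoulli variable of mean $\sigma(x)$, then $\Pr(y\ne y')=I+b$. Two centered Gaussians of correlation $t$ differ in sign with probability $\pi^{-1}\arccos t$. Also, $b(q)$ is the density of $x+\sqrt SZ$ at zero. Therefore
\begin{equation}\label{eq:acos}
I(m,q)+b(q)=\frac1\pi\E\arccos(\rho rr_\star),\qquad\beta(q)=\frac{\E r}{\sqrt{2\pi}} .
\end{equation}

The next lemma compares the sensitivity of the gradient noise with the curvature of the risk. For $\tau\ge1$ let
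\[
\phi(\tau)=\frac1{2\pi}+\min\Big\{\frac1{12},\frac{\tau-1}8\Big\},\qquad\text{and let}\quad\eta_\star=\frac1{2\pi}-\beta_\star^2>0 .
\]

\begin{lemma}[Noise against curvature]\label{lem:key}
Let $(x,z,x^\star)$ be centered Gaussian with $m\ge q_\star$. Let $y$ have conditional mean $\sigma(x^\star)$, and put $g=\sigma(x)-y$ and $\tau=I(m,q)/b(q)$. Then
\[
\tau\ge\max\Big\{1,\sqrt{\tfrac2\pi\Var(x\mid x^\star)}-1\Big\},\qquad
\frac{(\E[g\sigma'(x)z])^2}{I}\le(1-\eta_\star)\frac{\phi(\tau)}{\tau}\,\E[\sigma'(x)z^2].
\]
Moreover, $\phi(\tau)/\tau$ is decreasing and $\pi(1+1/\tau)^2\phi(\tau)\le2$ on $[1,\infty)$.
\end{lemma}

\begin{proof}
Write $x^\star=\theta x+\varsigma Z$ with $Z$ independent of $x$. Then $\varsigma^2\le q_\star$, and $\theta=m/q\in(0,1]$ because $q\ge m^2/q_\star\ge m$. Put $p=\sigma(x)$ and $\bar p=\E[y\mid x]$. For $t\ge0$ and any $e$,
\[
\sigma(t+e)+\sigma(t-e)-1=\int_{e-t}^{e+t}\sigma'\in[0,2\sigma(t)-1].
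\]
Hence $\bar p$ lies between $1/2$ and $p$. Expanding the square gives
\begin{equation}\label{eq:Ib}
I=b+\E[(p-\bar p)(2p-1)]\ge b .
\end{equation}
By \eqref{eq:acos} and \eqref{eq:facts}, $I+b\ge\pi^{-1}\sqrt{1-\rho^2}\ge b\sqrt{2q(1-\rho^2)/\pi}$. This proves the first claim.

Write $z=\alpha_1x+\alpha_2Z+z_0$ with $z_0$ independent of $(x,Z)$. Then
\[
\E[\sigma'(x)z^2]\ge\alpha_1^2\E[\sigma'(x)x^2]+\alpha_2^2b,\qquad
\E[g\sigma'(x)z]=\alpha_1\E[(p-\bar p)\sigma'(x)x]-\alpha_2\E[\sigma'(x)\sigma(x^\star)Z].
\]
Gaussian integration by parts and symmetric unimodality give
\[
0\le\E[\sigma(x^\star)Z\mid x]=\varsigma\,\E[\sigma'(\theta x+\varsigma Z)\mid x]\le\beta(\varsigma^2)\le\beta_\star .
\]
By Cauchy--Schwarz,
\[
(\E[g\sigma'(x)z])^2\le\big(\E[\sigma'(x)(p-\bar p)^2]+b\beta_\star^2\big)\,\E[\sigma'(x)z^2].
\]
We bound $\E[\sigma'(x)(p-\bar p)^2]$ in two ways, using $|p-\bar p|\le|p-\frac12|$. By \eqref{eq:Ib} and $\sigma'\le\frac14$, it is at most $(I-b)/8$. Since $(p-\frac12)^2=\frac14-\sigma'(x)$, it is also at most $b/4-b_2\le b/12$. The bracket is therefore at most $b(\phi(\tau)-\eta_\star)\le(1-\eta_\star)b\phi(\tau)$, which is the second claim.

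The ratio $\phi(\tau)/\tau$ decreases because $\frac1{2\pi}>\frac18$. For $\tau=1+e$ with $0\le e\le\frac23$, the last claim is equivalent to $e\,[(4-\pi)-(\pi-3)e-\pi e^2/4]\ge0$, which holds. For $\tau\ge\frac53$, $\phi$ is constant and $(1+1/\tau)^2$ decreases.
\end{proof}

\begin{lemma}[Equilibrium]\label{lem:eq}
The assertions of Theorem \ref{thm:one} about \eqref{eq:eq}, $\chi$ and $\gamma_c$ hold.
\end{lemma}

\begin{proof}
A solution has $v>0$, so $\beta(\hat q)>\beta_\star$ and $\hat q>q_\star$. Conversely, each $q>q_\star$ solves \eqref{eq:eq} for exactly one $\gamma$. For this solution $u>1$, $\rho=\beta_\star/\beta(q)$, and
\[
\gamma=2qb\,\frac{1-\rho^2}{I},\qquad\chi=qb_2\,\frac{1-\rho^2}{I}.
\]
Both are analytic in $q$, and $\gamma$ tends to $0$ and $\infty$ at the two ends of $(q_\star,\infty)$.

We differentiate in $q$ along this curve. Let $t=\rho rr_\star$ and $\psi(t)=\arccos t+t$. By \eqref{eq:acos}, $\E t=2\pi\beta_\star^2$ is constant, so $I+b=\pi^{-1}\E\psi(t)-2\beta_\star^2$. Now $r$ increases, $\rho$ decreases, and
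\[
0\le-t\psi'(t)\le\frac{t^2}{1-t^2}\sqrt{1-t^2}\le\frac{\rho^2}{1-\rho^2}\arccos t .
\]
Using $b\le I$ from \eqref{eq:Ib}, we obtain
\[
(I+b)'\le(I+b)\frac{-\rho\rho'}{1-\rho^2}\le I\,\big(\log(1-\rho^2)\big)',\qquad\text{so}\qquad\Big(\log\frac{1-\rho^2}I\Big)'\ge\frac{b'}I\ge\frac{b'}b .
\]
By \eqref{eq:facts}, $(\log\gamma)'\ge(\log qb^2)'>0$ and $(\log\chi)'\ge(\log qbb_2)'>0$. This gives uniqueness, analyticity and the monotonicity of $\chi$. Finally, \eqref{eq:facts} gives $\gamma/12<\chi<\gamma/8$, and $\gamma_c=2\hat b/\hat b_2\to12$ as $q_\star\to\infty$ because $\hat q>q_\star$.
\end{proof}

\begin{lemma}[The two-run map]\label{lem:psi}
The function $\Psi_q$ increases on $[0,4q]$, and $\Psi_q(w)\le b_2(q)w$. If $\gamma>\gamma_c$, then $\Theta=\gamma\Psi_{\hat q}/(2\hat b)$ has a unique positive fixed point $D$, and $\Theta(w)-w$ has the sign of $D-w$ for $w>0$.
\end{lemma}

\begin{proof}
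Let $\alpha_k$ be the normalized Hermite coefficients of $\sigma(\sqrt qZ)-\frac12$. They vanish for even $k$, and $\sum k\alpha_k^2=qb_2(q)$. With $t=1-w/(2q)$,
\[
\Psi_q(w)=2\sum_k\alpha_k^2(1-t^k)=\frac wq\sum_k\alpha_k^2(1+t+\dots+t^{k-1}).
\]
Thus $\Psi_q$ increases. The ratio $\Psi_q(w)/w$ decreases strictly from $b_2(q)$ on $(0,2q]$, and afterwards is at most its value at $2q$. We have $\Theta'(0)=\chi>1$. At $w=2v<2\hat q$ we may take $x,x'$ conditionally independent given $x^\star$. Then $\Psi_{\hat q}(2v)=2\E\Var(\sigma(x)\mid x^\star)<2I(uq_\star,\hat q)$, that is, $\Theta(2v)<2v$.
\end{proof}

\subsection{Ergodicity and one-step estimates}

For $g=\sigma(x)-y$, Gaussian integration by parts and $m\le\sqrt{qq_\star}$ give
\begin{equation}\label{eq:drift}
\E[gx]=qb(q)-mb_\star\ge\sqrt q\,(\beta(q)-\beta_\star)\ge c\sqrt q-C .
\end{equation}

\begin{lemma}[Ergodicity]\label{lem:erg}
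The chain \eqref{eq:sgd} is aperiodic and positive Harris recurrent. Its stationary law $\Pi$ has no atoms, and $\E_\Pi\|X\|\le C$.
\end{lemma}

\begin{proof}
When $y=0$, the increment $a\mapsto-\frac\gamma d\sigma(\ip{a,X})a$ is a local diffeomorphism at $a=0$. So the transition kernel dominates a multiple of Lebesgue measure on a ball around $X$, uniformly for $X$ in a compact set. The chain is thus irreducible and aperiodic, and compact sets are small. By \eqref{eq:drift},
\[
\E[\|X_1\|^2\mid X_0]\le\|X_0\|^2+(C-c\|X_0\|)/d .
\]
For such a chain, this drift inequality implies positive Harris recurrence and $\E_\Pi\|X\|\le C/c$ \cite[Chapters 11 and 14]{MT}. The kernel has no atoms, so neither does $\Pi$.
\end{proof}

For a projection $P$ of rank $j$, let $\vol(J|P)$ be the factor by which $J$ multiplies $j$-dimensional volume on the range of $P$.

\begin{lemma}[One step]\label{lem:step}
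Let $J=\Id-\kappa aa^T/d$, where $|\kappa|\le C$ may depend on the sample. Let $P$ be deterministic and $\hat s=\|Pa\|^2/\|a\|^2$. Then
\begin{equation}\label{eq:vol}
\vol(J|P)^2=1-\hat s+\hat s\big(1-\kappa\|a\|^2/d\big)^2\ge1-\hat s .
\end{equation}
For $j=1$ and large $d$, $\|\log\vol(J|P)\|_{L^2}\le C/d$. For $j\le(1-\eta)d$, each moment of $(1-\hat s)^{-1}$ stays bounded as $d\to\infty$.
\end{lemma}

\begin{proof}
The identity is the determinant formula for the rank-one perturbation $J^2$ of the identity. The estimates follow from $-\log(1-\hat s)\le\|Pa\|^2/\|a-Pa\|^2$, H\"older's inequality, and the fact that $\bar K\|a-Pa\|^2$ stochastically dominates a chi-square variable with $d-j$ degrees of freedom.
\end{proof}

By the mean value theorem, the difference of two runs is also multiplied at each step by a matrix of this form.

\section{The deterministic dynamics of one and two runs}\label{sec:flow}

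\subsection{Approximation at every separation}

For $\epsilon>0$ let $V_k=(X_k'-X_k)/\epsilon$, and for $\epsilon=0$ let $V_k=J_kV_{k-1}$. The matrix $W=(X,V,X^\star)\in\R^{d\times3}$ is updated by $W\mapsto W-\frac\gamma daG^T$, where
\[
G=\Big(g,\ z\int_0^1\sigma'(x+t\epsilon z)\dif t,\ 0\Big)^T,\qquad(x,z,x^\star)^T=W^Ta,\qquad g=\sigma(x)-y .
\]
For $(x,z,x^\star)\sim N(0,B)$, put $\mathbf I(B)=\E GG^T$ and $\mathbf H(B)_{rs}=\E\,\partial_r\bar G_s$, where $\bar G=\E[G\mid x,z,x^\star]$. Integration by parts gives $\E[aG^T]=KW\mathbf H(W^TKW)$. After averaging over $y$, the integrands have polynomially bounded derivatives. By Gaussian interpolation, $\mathbf H$ and $\mathbf I$ are Lipschitz in $(B,\epsilon)$ on bounded sets.

By a \emph{flow} we mean a solution $\sW=(\sX,\sV,X^\star)$ of
\begin{equation}\label{eq:flow}
\dif\sW_t=-\gamma K\sW_t\mathbf H(B_t)\dif t+\gamma\sqrt{K/d}\;\dif\mathcal B_t\;\mathbf I(B_t)^{1/2},\qquad B_t=\E\,\sW_t^TK\sW_t .
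\end{equation}
Here $\mathcal B$ is a $d\times3$ Brownian motion, and $\sW_0$ has independent, possibly degenerate, Gaussian rows. This is homogenized SGD \cite{CPPS} with deterministic coefficients. The means and second moments of its rows solve closed ODEs.

By \eqref{eq:drift} and It\^o's formula, the set $\{\E\|\sX\|^2\le R^2\}$ is forward invariant for every $R\ge R_0$, for some constant $R_0$. We take $R_0^2\ge u^2\bar Kq_\star+v+1$. With $\cV(t)=\E\|\sV_t\|^2$, we also have
\begin{equation}\label{eq:loglip}
|\dot\cV|=\big|\E[\gamma^2G_2^2-2\gamma G_2z]\big|\le C\cV .
\end{equation}

\begin{lemma}[Finite horizons]\label{lem:ode}
Fix $T$ and $R$. Let $\sW_0=W_0$ be deterministic, with $\|W_0\|\le R$ and $\epsilon\le R$. Then for $p\in\{0,1\}$,
\[
W_{\lfloor Td\rfloor}^TK^pW_{\lfloor Td\rfloor}-\E\,\sW_T^TK^p\sW_T\to0
\]
in probability, uniformly in $W_0$ and $\epsilon$. For a given initial law with $\E\|\sW_0\|^2\le R^2$, $\cV(T)$ is Lipschitz in $\epsilon\in[0,R]$, uniformly in $d$ and in that law.
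\end{lemma}

\begin{proof}
Let $M_p=W^T(K/\bar K)^pW$ for $p\ge0$. Stop SGD when $\|W\|^2$ exceeds $1+\sup_{t\le T}\E\|\sW_t\|^2$. Before that time, uniformly in $p$, an increment of $M_p$ has conditional variance $O(d^{-2})$ and conditional mean
\[
\frac1d\Big[-\gamma\bar K\big(M_{p+1}\mathbf H+\mathbf H^TM_{p+1}\big)+\gamma^2\frac{\tr K^{p+1}}{d\bar K^p}\,\mathbf I\Big]+O(d^{-3/2}),
\]
where $\mathbf H$ and $\mathbf I$ are evaluated at $\bar KM_1$. The corresponding moments $\mathcal M_p$ of the flow solve the ODE given by the bracket. By Doob's inequality, the martingale part of each $M_p$ has supremum $O(d^{-1/2})$ in $L^1$. Gronwall's inequality then shows that $\sum_p2^{-p}\|M_p-\mathcal M_p\|$ has supremum $O(d^{-1/2})$ in $L^1$ up to the stopping time. Since $\tr M_0=\|W\|^2$, the process is stopped with probability $o(1)$. The same Gronwall estimate compares flows with two values of $\epsilon$.
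\end{proof}

\subsection{One run converges at every learning rate}

Let $\bar X=\E\sX$ and $C_i=d\Var(\sX_i)$. Then
\begin{equation}\label{eq:one}
\dot{\bar X}=-\gamma K\big(b(q_t)\bar X-b_\star X^\star\big),\qquad\dot C_i=\gamma\lambda_i\big(\gamma I(m_t,q_t)-2b(q_t)C_i\big),
\end{equation}
with $m_t=\ip{\bar X,KX^\star}$ and $q_t=\ip{\bar X,K\bar X}+\frac1d\sum\lambda_iC_i$. By \eqref{eq:eq}, $\bar X=uX^\star$, $C_i=v$ is a constant solution. We encode a state as $Y=(\bar X,\varsigma)\in\R^{2d}$ with $\varsigma_i=\sqrt{C_i/d}$, so that $\|Y\|^2=\E\|\sX\|^2$.

\begin{proposition}[Global contraction]\label{prop:one}
Let $\gamma>0$ and $R\ge R_0$. Any two solutions of \eqref{eq:one} with $\|Y_0\|,\|Y_0'\|\le R$ satisfy
\[
\|Y_t-Y_t'\|\le Ce^{-ct}\|Y_0-Y_0'\|,
\]
with constants depending on $R$.
\end{proposition}

\begin{proof}
\emph{Step 1: an energy inequality.} Let $\tilde a\sim N(0,K\oplus K)$. Put $x^\star=\ip{\tilde a,(X^\star,0)}$, $z=\ip{\tilde a,Y'-Y}$ and $x_\theta=\ip{\tilde a,Y}+\theta z$. Let $g_\theta=\sigma(x_\theta)-y$ and $I_\theta=\E g_\theta^2\ge b_\star$. For $t>0$, \eqref{eq:one} reads
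\[
\dot Y=-\gamma\E[\tilde ag_0]+\Big(0,\Big(\frac{\gamma^2\lambda_iI_0}{2d\varsigma_i}\Big)_i\Big).
\]
We have $(\varsigma_i-\varsigma_i')(I_0/\varsigma_i-I_1/\varsigma_i')\le(\sqrt{I_0}-\sqrt{I_1})^2$ and $\sum\lambda_i=d$. Differentiating $\sqrt{I_\theta}$ in $\theta$, we obtain
\begin{equation}\label{eq:energy}
\frac{\dif}{\dif t}\|Y-Y'\|^2\le\gamma\int_0^1\Big(-2\E[\sigma'(x_\theta)z^2]+\gamma\frac{(\E[g_\theta\sigma'(x_\theta)z])^2}{I_\theta}\Big)\dif\theta .
\end{equation}
The right side is always at most $C\|Y-Y'\|^2$. It therefore suffices to prove contraction after a bounded time.

\emph{Step 2: an absorbing convex set.} In this step, an underline denotes the lower limit as $t\to\infty$ of the infimum over all $d$, $K$, $X^\star$, indices $i$ and admissible initial states. Along all these solutions $b(q_t)$ is bounded above and below, so $C_i\ge c$ for $t\ge1$. By variation of constants,
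\[
\bar X_i(t)=e^{-\gamma\lambda_i\int_0^tb}\bar X_i(0)+X_i^\star\int_0^t\gamma\lambda_ib(q_s)e^{-\gamma\lambda_i\int_s^tb}\,\frac{b_\star}{b(q_s)}\dif s .
\]
The kernel in this integral has mass tending to one and decays exponentially in $t-s$. With $u_0=b_\star/b(\underline q)$, it follows that $\underline m\ge u_0q_\star$ and $\underline q\ge u_0^2q_\star+c$. The latter implies $\beta(\underline q)>\beta_\star$. Hence $u_0>1$ and $\underline m>q_\star$, so Lemma \ref{lem:key} applies after a bounded time.

Let $\tau_0=\max\{1,\sqrt{2\underline C/\pi}-1\}$. Since $\Var(x\mid x^\star)\ge\min_iC_i$, the lemma gives $\underline{I/b}\ge\tau_0$. Variation of constants for $C_i$ gives $\underline C\ge\gamma\tau_0/2$. Therefore $(\tau_0+1)^2\ge\gamma\tau_0/\pi$, and
\[
\gamma\,\frac{\phi(\tau_0)}{\tau_0}\le\pi\Big(1+\frac1{\tau_0}\Big)^2\phi(\tau_0)\le2 .
\]

\emph{Step 3: contraction.} For any small $\eta>0$, all solutions enter the convex set
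\[
\big\{m\ge q_\star,\ \ \varsigma_i\ge\sqrt{(\underline C-\eta)/d}\ \text{ for all }i\big\}
\]
by a bounded time, and remain there. If $\eta$ is small enough, then $\gamma(1-\eta_\star)\phi(\tau)/\tau\le2-\eta_\star$ on this set. By Lemma \ref{lem:key}, the integrand in \eqref{eq:energy} is then at most $-\eta_\star\E[\sigma'(x_\theta)z^2]$. Since $x_\theta$ has bounded variance, this is at most $-c\|Y-Y'\|^2$.
\end{proof}

\subsection{Two runs}

Let $\sX'=\sX+\epsilon\sV$ and $\delta(t)=\E\|\sX'_t-\sX_t\|^2=\epsilon^2\cV(t)$.

\begin{proposition}[Dichotomy for the flow]\label{prop:two}
Fix $R\ge R_0$. The following hold uniformly in $d$ and over flows with $\E\|\sX_0\|^2,\E\|\sX_0'\|^2\le R^2$ and $\cV(0)=1$.
\begin{enumerate}
\item[(a)] If $\gamma<\gamma_c$ and $\epsilon\ge0$, then $\cV(t)\le Ce^{-ct}$.
\item[(b)] If $\gamma>\gamma_c$ and $\epsilon=0$, then $ce^{2\mu t}\le\cV(t)\le C_\eta e^{2(\mu+\eta)t}$ for every $\eta>0$.
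\item[(c)] If $\gamma>\gamma_c$ and $\epsilon>0$, then $\delta(t)\ge c\min\{e^{ct}\delta(0),1\}$. Moreover, $\delta(t)\to D$ as $t\to\infty$, uniformly when $\epsilon$ is bounded away from zero.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Upper bounds.} Let $\epsilon>0$. The marginal states $Y,Y'$ of $\sX,\sX'$ both solve \eqref{eq:one}. Put $\cD_t=\|Y_t-Y_t'\|$, so that $\cD_0^2\le\delta(0)$. Proposition \ref{prop:one} gives
\begin{equation}\label{eq:marg}
\cD_t^2\le Ce^{-ct}\delta(0),\qquad|q_t-\hat q|+|q_t'-\hat q|\le Ce^{-ct}.
\end{equation}
Let $\delta_i=\E(\sX_i'-\sX_i)^2$, $w=\sum\lambda_i\delta_i$ and $N_t=\E(\sigma(x')-\sigma(x))^2$, where $x'=x+\epsilon z$. By It\^o's formula,
\begin{equation}\label{eq:delta}
\dot\delta_i=-\gamma\lambda_i\big(b(q_t)+b(q_t')\big)\delta_i+\frac{\gamma^2\lambda_i}dN_t-\gamma\lambda_i\big(b(q_t')-b(q_t)\big)\big(\E(\sX_i')^2-\E\sX_i^2\big).
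\end{equation}
The absolute values of the last terms sum to at most $C\cD_t^2$. Rescaling $x'$ to have variance $q_t$ moves it by at most $C\cD_t$ in $L^2$. Lemma \ref{lem:psi} thus gives $\sqrt{N_t}\le\sqrt{b_2(q_t)w}+C\cD_t$. Summing \eqref{eq:delta}, we get
\[
\dot\delta\le\big(2\gamma\hat b(\chi-1)+\eta+Ce^{-ct}\big)w+C_\eta\cD_t^2 .
\]
Together with \eqref{eq:marg}, this proves (a) for $\epsilon>0$.

For $\gamma>\gamma_c$ we use the weights $p_i=\lambda_i/(\gamma\hat b\lambda_i+\mu)$. They are bounded above and below, and by \eqref{eq:Dmu},
\begin{equation}\label{eq:weights}
\gamma\hat b\lambda_ip_i=\lambda_i-\mu p_i,\qquad\frac{\gamma^2\hat b_2}d\sum_i\lambda_ip_i=2 .
\end{equation}
So $L=\sum p_i\delta_i$ satisfies $\dot L\le(2\mu+\eta+Ce^{-ct})L+C_\eta\cD_t^2$, and $\cV(t)\le C_\eta e^{2(\mu+\eta)t}$. Both upper bounds pass to $\epsilon=0$ by the continuity in Lemma \ref{lem:ode}, after enlarging $R$.

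\emph{The lower bound in (b).} For $\epsilon=0$, the drift of $\sV$ is $-\gamma K(b(q_t)\sV+h_t\sX)$ for a scalar $h_t$. Define
\[
N_t^\perp=\min_{\theta\in\R}\E(\sigma'(x)z-\theta g)^2,\qquad
\delta_i^\perp(t)=\frac{\gamma^2\lambda_i}d\int_0^te^{-2\gamma\lambda_i\int_s^tb}N_s^\perp\dif s .
\]
Solve the triangular linear system for $(\sX_i,\sV_i)$. In any combination $\sV_i(t)-\theta\sX_i(t)$, the noise driving $\sV_i$ at time $s$ has coefficient $e^{-\gamma\lambda_i\int_s^tb}$, and the noise driving $\sX_i$ has some deterministic coefficient. Therefore $\Var(\sV_i-\theta\sX_i)\ge\delta_i^\perp$ for all $\theta$. It follows that
\[
\cV\ge\sum_i\delta_i^\perp,\qquad N_t^\perp\ge b_2(q_t)\Var(z\mid x,x^\star)\ge b_2(q_t)\sum_i\lambda_i\delta_i^\perp .
\]
By \eqref{eq:weights}, $L^\perp=\sum p_i\delta_i^\perp$ satisfies $\dot L^\perp\ge(2\mu-Ce^{-ct})L^\perp$.

It remains to see that $L^\perp(1)\ge c$. The label noise $y-\sigma(x^\star)$ has variance $b_\star$ and is orthogonal to all functions of $(x,z,x^\star)$, while $\E g^2\le1$. Hence $N_t^\perp\ge b_\star\E[\sigma'(x)^2z^2]\ge c\cV(t)$. By \eqref{eq:loglip}, $\cV$ is bounded below on $[0,1]$.

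\emph{Part (c).} By (b) and continuity in $\epsilon$, there are $T_1,\epsilon_0>0$ such that $\delta(0)\le\epsilon_0^2$ implies $\delta(T_1)\ge2\delta(0)$. We may restart the flow at any time and renormalize $\sV$. With \eqref{eq:loglip}, this gives
\[
\delta(t+T_1)\ge\min\{2\delta(t),\,e^{-CT_1}\epsilon_0^2\},
\]
and the first claim follows.

Extend $\Theta$ as a constant beyond $4\hat q$. By \eqref{eq:marg} and \eqref{eq:delta},
\[
\dot\delta_i=2\gamma\hat b\lambda_i\big(\Theta(w)/d-\delta_i\big)+e_i(t),\qquad\sum_i|e_i(t)|\to0\ \text{ uniformly}.
\]
So, up to a vanishing error, both $w(t)$ and $\delta(t)$ are averages of earlier values of $\Theta(w)$, with exponentially decaying weights. Since $\Theta$ is increasing, the uniform upper and lower limits of $w$ satisfy $\overline w\le\Theta(\overline w)$ and $\underline w\ge\Theta(\underline w)$. The first claim gives $\underline w>0$. By Lemma \ref{lem:psi}, $\overline w=\underline w=D$, and then $\delta(t)\to D$.
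\end{proof}

\section{SGD over infinite time}\label{sec:sgd}

\begin{proof}[Proof of Theorem \ref{thm:one}]
By Lemma \ref{lem:eq}, only the concentration remains. Given $\eta>0$, Lemma \ref{lem:erg} provides $R$ with $\Pi(\|X\|>R)\le\eta$ for all $d$. By Proposition \ref{prop:one}, there is $T$ such that every solution of \eqref{eq:one} started in this ball is within $\eta$ of the equilibrium at time $T$. Apply Lemma \ref{lem:ode} to a stationary run and let $\eta\to0$. The risk equals $\E\log(1+e^{\sqrt qZ})-mb_\star$, which is analytic in $(m,q)$ for $q>0$.
\end{proof}

The same argument shows that $\|X\|^2-u^2\|X^\star\|^2-v\to0$ in probability. Hence
\begin{equation}\label{eq:ball}
\Pi(\|X\|>R_0)=o(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\Delta_k$ be either the difference of two distinct runs or a nonzero tangent vector. By \eqref{eq:vol} it almost surely never vanishes. Fix $T$, and let $n_T=\lfloor Td\rfloor$ and $\xi_k=\log(\|\Delta_{k+n_T}\|/\|\Delta_k\|)$. Write $\cF_k$ for the history up to step $k$. By Lemma \ref{lem:step},
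\begin{equation}\label{eq:L2}
\E[\xi_k^2\mid\cF_k]\le CT^2 .
\end{equation}
Suppose the runs lie in the ball of radius $R_0$ at step $k$, and start the flow from their state, with $\sV_0=\Delta_k/\|\Delta_k\|$. By Lemma \ref{lem:ode}, \eqref{eq:loglip} and \eqref{eq:L2},
\begin{equation}\label{eq:block}
\E\big[\,|\xi_k-\tfrac12\log\cV(T)|\ \big|\ \cF_k\big]=o(1),
\end{equation}
uniformly in the state, however small $\Delta_k$ is.

\emph{Growth rates.} By Lemma \ref{lem:erg} and \eqref{eq:ball}, the long-run fraction of times $k\in n_T\mathbb N$ at which a run lies outside the ball is almost surely $o(1)$. Apply the martingale strong law to $(\xi_k)_{k\in n_T\mathbb N}$. Fluctuations within a block have bounded second moments and do not affect growth rates. We conclude that, almost surely, every limit point of $\frac{n_T}k\log\|\Delta_k\|$ lies within $o(1)$ of the interval
\[
\big[\inf\tfrac12\log\cV(T),\ \sup\tfrac12\log\cV(T)\big],
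\]
where the extrema run over flows started in the ball, with $\epsilon=0$ for tangent vectors. Taking $\Delta_0$ to be each coordinate vector shows that the same bounds hold for $n_T\ell_1$.

If $\gamma<\gamma_c$, Proposition \ref{prop:two}(a) with $T$ large gives the two exponential bounds in (a). Runs started from independent draws of $\Pi$ then merge, so $\Pi_\omega$ is a point mass by \eqref{eq:pull}. If $\gamma>\gamma_c$, Proposition \ref{prop:two}(b) gives
\[
\mu-C/T-o(1)\le d\,\ell_1\le\mu+\eta+C_\eta/T+o(1).
\]
Let $d\to\infty$, then $T\to\infty$, and then $\eta\to0$.

\emph{The distance.} Let $\gamma>\gamma_c$. By Proposition \ref{prop:two}(c), we can choose $T$ and $\epsilon_1>0$ so that $\delta(T)\ge16\min\{\delta(0),\epsilon_1^2\}$. By Lemma \ref{lem:erg}, \eqref{eq:ball} and \eqref{eq:block}, for all sufficiently large $k$,
\[
\|\Delta_{k+n_T}\|\ge2\min\{\|\Delta_k\|,\epsilon_1\}\qquad\text{with probability }1-o(1).
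\]
Let $f_k=\E\log\min\{\|\Delta_k\|,2\epsilon_1\}$. This sequence is finite and bounded above. Using \eqref{eq:L2} on the exceptional event,
\[
f_{k+n_T}-f_k\ge(\log2)\Pr(\|\Delta_k\|\le\epsilon_1)-o(1).
\]
Summing over $k$ gives $\limsup_n\frac1n\sum_{k<n}\Pr(\|\Delta_k\|\le\epsilon_1)=o(1)$, with an error independent of the initial points. Finally, choose $T'$ so that $|\delta(T')-D|\le\eta/2$ for every flow started in the ball with $\epsilon\ge\epsilon_1$, and apply Lemma \ref{lem:ode} over $\lfloor T'd\rfloor$ further steps.
\end{proof}

\section{Growth of volumes}\label{sec:vol}

In this section we prove Theorem \ref{thm:vol}. Choose a uniformly random flag in $\R^d$, independent of the run. Let $P_{j,k}$ project onto the image of its $j$-plane under $J_k\cdots J_1$, and put $s_{j,k}=\tr(KP_{j,k})/d$.

For any matrix $A$ and orthonormal $j$-frame $Q$, we have $\vol(A|QQ^T)\ge\|\bigwedge^jA\|\,|\det(Q_A^TQ)|$, where $Q_A$ contains the top $j$ right singular vectors of $A$. For uniform $Q$, the logarithm of this determinant is integrable and its law does not depend on $A$. Hence
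\[
\Lambda_j=\lim_{n\to\infty}\frac1n\sum_{k<n}\E\log\vol(J_{k+1}|P_{j,k}).
\]
For $j\le(1-\eta)d$, Lemma \ref{lem:step} and the concentration of Gaussian quadratic forms now give
\begin{equation}\label{eq:Lam}
\Lambda_j=\limsup_{n\to\infty}\frac1n\sum_{k<n}\E\,\Phi(s_{j,k})+o(1).
\end{equation}
If $K=\Id$, then $s_{j,k}=j/d$, which proves (a). For general $K$, the next lemma shows that the plane of dimension $s_*d$ spreads evenly over the eigendirections of $K$.

\begin{lemma}[Equidistribution of the unstable plane]\label{lem:equi}
Under the hypotheses of Theorem \ref{thm:vol}(b), let $j_*=\lfloor s_*d\rfloor$. Then
\[
\limsup_{n\to\infty}\frac1n\sum_{k<n}\E\,\frac1d\sum_i\big|(P_{j_*,k})_{ii}-s_*\big|=o(1).
\]
\end{lemma}

\begin{proof}
Write $P=P_{j_*,k}$, $P^+=P_{j_*,k+1}$, $s=s_{j_*,k}$ and $E=P-s_*\Id$. The number $s$ stays in a compact subset of $(0,1)$.

\emph{Step 1: the drift.} Put $\tilde s=\|Pa\|^2/d$ and $\tilde U=\kappa^2\|a\|^2/d-2\kappa$. The Sherman--Morrison formula gives
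\[
P^+=J\Big(P-\frac{\tilde U}{d(1+\tilde s\tilde U)}Paa^TP\Big)J .
\]
Thus
\[
d(P^+-P)_{ii}=-2\kappa a_i(Pa)_i+\kappa^2\tilde sa_i^2-\frac{\tilde U}{1+\tilde s\tilde U}\big((Pa)_i-\kappa\tilde sa_i\big)^2 .
\]
The denominator is $\vol(J|P)^2$, so it has bounded negative moments by Lemma \ref{lem:step}. In particular, $\E(P^+-P)_{ii}^2\le Cd^{-2}$. Replace $\tilde s$ by $s$ and $\tilde U$ by $U=\kappa^2-2\kappa$. Up to $O(d^{-1/2})$ in $L^2$, the right side becomes $Aa_i^2-2Ba_i(Ea)_i-M(Ea)_i^2$, where
\[
A=\frac{\kappa^2s-2\kappa s_*-Us_*^2}{1+sU},\qquad B=\frac{\kappa+s_*U}{1+sU},\qquad M=\frac U{1+sU}.
\]
Given $\cF_k$, let $a^\parallel$ be the conditional mean of $a$ given $\ip{a,X_k}$ and $\ip{a,X^\star}$. Then $a-a^\parallel$ is independent of $\kappa$, and $\E\|a^\parallel\|^2\le2\bar K$. Factoring the coefficients out of the expectations therefore costs $O(\sqrt d)$ in total over $i$. Denote averages over $\nu$ by bars. We obtain
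\begin{equation}\label{eq:Edrift}
d\,\E[(P^+-P)_{ii}\mid\cF_k]=-2\bar B\lambda_iE_{ii}+S_i+e_i,\qquad S_i=\bar A\lambda_i-\bar M(EKE)_{ii},
\end{equation}
where $\E\sum_i|e_i|=o(d)$ uniformly in $k$.

\emph{Step 2: signs.} Direct calculation gives
\[
\partial_sA=B^2,\qquad\partial_sM=-M^2,\qquad A|_{s=s_*}=s_*(1-s_*)M|_{s=s_*},
\]
\[
A-M\big(s(1-s)+(s-s_*)^2\big)=2B(s-s_*).
\]
Since $\bar M=2\Phi'(s)$, both $\bar A$ and $\bar M$ vanish at $s_*$. So \emph{every} $S_i$ has the sign of $s-s_*$. As $\tr(EKE)/d=s(1-s)+(s-s_*)^2$, the last identity says that
\[
\frac1d\sum_iS_i=2\bar B(s-s_*).
\]
It also gives $\bar B\ge c$, because $\bar A/(s-s_*)\ge0$ and $-\bar M/(s-s_*)\ge c$. Here $U$ is not identically zero since $\Phi'(0)>0$, and the case $s=s_*$ follows by continuity.

\emph{Step 3: contraction in $\ell^1$.} Let $\varphi(t)=\sqrt{t^2+\eta^2}$ and $\mathcal L_k=\frac1d\sum_i\varphi(E_{ii})$. We have $|\varphi'|\le1$, $t\varphi'(t)\ge|t|-\eta$, $\varphi''\le1/\eta$, and $s-s_*=\frac1d\sum\lambda_iE_{ii}$. By Taylor's formula, \eqref{eq:Edrift} and Step 2,
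\[
d\,\E[\mathcal L_{k+1}-\mathcal L_k]\le-\E\,\frac{2\bar B}d\Big(\sum_i\lambda_i|E_{ii}|-\Big|\sum_i\lambda_iE_{ii}\Big|\Big)+C\eta+o(1).
\]
The bracket is twice the smaller of the weighted positive and negative parts of $(E_{ii})$. Since $|\tr E|\le1$, it is at least $(\sum_i|E_{ii}|-1)/\bar K$. Average over $k$, use that $\mathcal L_k$ is bounded, and let $d\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:vol}]
By Lemma \ref{lem:equi}, $s_{j_*,k}=s_*+o(1)$ in time-averaged $L^1$. Then \eqref{eq:Lam} gives $\Lambda_{j_*}\to\Phi(s_*)$. The planes of the flag are nested, so $|s_{j,k}-s_{j_*,k}|\ge|j-j_*|/(\bar Kd)$. Since $\Phi$ is strictly concave, for small $\eta>0$,
\[
\Lambda_j\le\Phi(s_*)-c_\eta+o(1)\qquad\text{at }j=j_*\pm\lfloor\eta d\rfloor .
\]
The sequence $\Lambda_j$ is concave, so all its maximizers lie between these two indices. There \eqref{eq:Lam} bounds it by $\Phi(s_*)+o(1)$. The number of positive exponents is a maximizer, and their sum is the maximum. This proves (b).

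For logistic regression, the standing hypotheses follow from Lemma \ref{lem:erg} and Theorem \ref{thm:one}. If $\gamma>\gamma_c$, then $\Phi'(0)=\gamma\hat b(\chi-1)>0$. As $s\uparrow1$, $\Phi'(s)$ decreases to $\frac12\E[1-(1-\kappa)^{-2}]$. This is $-\infty$, because $\gamma\sigma'$ takes the value $1$ when $\gamma>4$.
\end{proof}

\section{Dimension of the random attractor}\label{sec:dim}

In the next two subsections $d$ is fixed, and constants may depend on it. We return to Assumptions \ref{as:data} and \ref{as:label} and use the two-sided stationary run. By Lemma \ref{lem:erg}, its consecutive blocks of any length $N$ form an ergodic sequence. The block map $F=F_N\circ\dots\circ F_1$ has Lipschitz constant at most $L=\prod_{k\le N}(1+\gamma\|a_k\|^2/d)$. Its second derivative is bounded on $\R^d$ by a finite $Q$ depending only on the samples of the block. We write $\mathsf s_i(A)$ for the decreasing singular values of $A$.

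\subsection{Upper bound}

\begin{proposition}\label{prop:up}
If $\Lambda_j<0$, then $\overline{\dim}\,\Pi_\omega\le j$ almost surely.
\end{proposition}

\begin{proof}
Fix $\theta>0$ with $\Lambda_j<-\theta$. Call a point $X$ \emph{good} for a block if $\|\bigwedge^j\mathrm DF(X)\|\le e^{-\theta N}$, $L\le e^{C_1N}$ and $Q\le Q_N$. We can choose $C_1$ and deterministic $Q_N$ so that $X_0$ is good with probability tending to one as $N\to\infty$.

Let $t_0=e^{-(\theta+jC_1)N}$, and consider a cube of side $r\le r_0=t_0/Q_N$. Suppose it contains a good point $X$, and set $t=\max\{\mathsf s_j(\mathrm DF(X)),t_0\}$. For large $N$ we have $t\le\frac12$. The image of the cube lies within $Ctr$ of an ellipsoid with semi-axes $Cr\,\mathsf s_i(\mathrm DF(X))$. So it is covered by $n'$ cubes of side at most $tr$, where
\[
n't^j\le C\prod_{i\le j}\max\{\mathsf s_i(\mathrm DF(X)),t\}\le Ce^{-\theta N}.
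\]
Give this covering the cost $Ce^{-\theta N}$. If the cube contains no good point, cover its image by $(CL)^d$ cubes of side at most $r/2$, at cost $(CL)^d$. In both cases the sum of the $j$-th powers of the sides is multiplied by at most the cost. We take all cubes to be closed dyadic cubes, so that the choices can be made measurably.

For each block of the run, let $w$ be $Ce^{-\theta N}$ if its starting point is good, and $(CL)^d$ otherwise. Since $N^{-1}\log L$ is uniformly integrable, $\E\log w=-\theta N+o(N)$. Fix $N$ with $\E\log w<-1$.

At time $-nN$, cover the ball of radius $n$ by $O(n^d)$ cubes of side at most $r_0$, and iterate the coverings up to time $0$. Keep the final cubes whose ancestral costs have product at most $e^{-n}$, and call their union $A_n$. This set depends only on $\omega$. Its cubes have sides at most $2^{-n}r_0$, and the $j$-th powers of their sides sum to $O(n^de^{-n})$. Hence $\liminf A_n$ has zero $j$-dimensional Hausdorff measure.

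Along a branch that contains the run, each cost is at most the corresponding $w$. Also, $\|X_{-nN}\|\le n$ eventually, since $\E_\Pi\|X\|<\infty$. By the ergodic theorem, $X_0\in\liminf A_n$ almost surely. So this set has full $\Pi_\omega$-measure.
\end{proof}

\subsection{Lower bound}

Fix an integer $1\le j\le d-7$, and put $\Sigma(A)=\mathsf s_5(A)\cdots\mathsf s_{j+5}(A)$. By \eqref{eq:vol}, one step multiplies the length of a difference or tangent vector $\Delta$ by at least the sine of its angle with $a$. The direction of $a$ has bounded density, and $j+1<d-1$. So for some $C_0\ge1$,
\begin{equation}\label{eq:neg}
\E\big[\|\Delta_{k+1}\|^{-p}\mid\cF_k\big]\le C_0\|\Delta_k\|^{-p},\qquad p\in\{j,j+1\}.
\end{equation}

We next show that two steps randomize the direction of a tangent vector $V$, even given the position of the run. Let $\mathcal H$ be an $\cF_k$-measurable three-dimensional subspace containing $X_k$, $V_k$ and $X^\star$. Set
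\[
\mathcal H'=\mathcal H+\R X_{k+2},\qquad\varrho_k=\operatorname{dist}(V_{k+2},\mathcal H')/\|V_k\| .
\]

\begin{lemma}[Two steps randomize]\label{lem:rand}
\begin{enumerate}
\item[(a)] If the matrix $A$ is a function of $X_{k+2}$ and the later samples, then
\[
\E\big[\|AV_{k+2}\|^{-j}\,\Sigma(A)^{j/(j+1)}\,\mathbf 1\{\varrho_k\ge r,\ \Sigma(A)>0\}\mid\cF_k\big]\le Cr^{-j}\|V_k\|^{-j}.
\]
\item[(b)] For each $R$ there is a function $p_R(r)$, tending to $0$ as $r\to0$, such that $\Pr(\varrho_k<r\mid\cF_k)\le p_R(r)$ on $\{\|X_k\|\le R\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $k=0$ and $\|V_0\|=1$. The density of $N(0,K)$ is at most a constant times that of $N(0,\bar K\,\Id)$. In (a) we may therefore take $a_1,a_2$ isotropic. The law of $(X_2,V_2)$ is then invariant under orthogonal maps fixing $\mathcal H$ pointwise. Given $X_2$, $\varrho_0$ and the projection of $V_2$ on $\mathcal H'$, the rest of $V_2$ is thus uniform on the sphere of radius $\varrho_0$ in $(\mathcal H')^\perp$.

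This space has dimension $d-4$. The restriction of $A$ to it has $i$-th singular value at least $\mathsf s_{i+4}(A)$. Any $j+1\le d-6$ orthonormal coordinates of a uniform unit vector in it have a bounded joint density. On $\{\varrho_0\ge r\}$, the conditional probability that $\|AV_2\|\le t$ is therefore at most $C(t/r)^{j+1}/\Sigma(A)$. Integration in $t$ gives (a).

For (b), put $x_i=\ip{a_i,X_{i-1}}$, $g_i=\sigma(x_i)-y_i\ne0$ and $h_i=\sigma'(x_i)\ip{a_i,V_{i-1}}$. Modulo $\mathcal H$,
\[
X_2=-\tfrac\gamma d(g_1a_1+g_2a_2),\qquad V_2=-\tfrac\gamma d(h_1a_1+h_2a_2),
\]
and $a_1,a_2$ are almost surely linearly independent. So $\varrho_0>0$ unless $h_2/g_2=h_1/g_1$. Fix the first sample and the value of $y_2$. Then $h_2/g_2$ is an analytic function of $a_2$ that vanishes at $0$ but not identically, so its level sets are null. Hence $\varrho_0>0$ almost surely. At each value of the parameters $(\mathcal H,X_0,V_0)$, the variable $\varrho_0$ is almost surely continuous in them. They range over a compact set, and (b) follows.
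\end{proof}

\begin{proposition}\label{prop:low}
If $1\le j\le d-7$ and $\Lambda_{j+5}>\Lambda_4$, then $\underline{\dim}\,\Pi_\omega\ge j$ almost surely.
\end{proposition}

\begin{proof}
\emph{Step 1: regular blocks.} Let $\theta=\Lambda_{j+5}-\Lambda_4$, and choose $R$ with $\Pi(\|X\|\le R)>\frac12$. For small $\zeta>0$, let $\mathcal K$ be the set of even integers in $[0,\zeta N)$. Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(i)] $\|X_k\|\le R$ for at least half of the $k\in\mathcal K$, and
\item[(ii)] $\Sigma(J_N\cdots J_{k+3})\ge e^{\theta N/2}$ for every $k\in\mathcal K$.
\end{enumerate}
This event involves only the first run and the data. We have $N^{-1}\log\Sigma(J_N\cdots J_1)\to\theta$. With probability tending to one, $\|J_{k+2}\cdots J_1\|\le e^{C\zeta N}$ for all $k\in\mathcal K$. Thus, for small fixed $\zeta$, $\Pr(\mathcal G)\to1$ as $N\to\infty$. We also require $C_0^\zeta\le e^{\theta/8}$.

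\emph{Step 2: contraction of a negative moment.} Let $\|V_0\|=1$. Split $\mathcal G$ according to whether $\varrho_k\ge r$ for some $k\in\mathcal K$. If so, use (ii), Lemma \ref{lem:rand}(a) and \eqref{eq:neg}. By (i) and Lemma \ref{lem:rand}(b), the remaining part of $\mathcal G$ has conditional probability at most $p_R(r)^{\zeta N/4}$. On it, use H\"older's inequality and \eqref{eq:neg}. This gives
\[
\E\big[\|V_N\|^{-j}\mathbf 1_{\mathcal G}\mid\cF_0\big]\le CNr^{-j}e^{-\theta N/4}C_0^{\zeta N}+C_0^N\,p_R(r)^{\zeta N/(4j+4)}\le e^{-\theta N/10},
\]
if we first take $r$ small and then $N$ large.

For a second run, let $\Delta=X'-X$ and $V_0=\Delta_0/\|\Delta_0\|$. Then $\big\|\Delta_N/\|\Delta_0\|-V_N\big\|\le Q\|\Delta_0\|$. By \eqref{eq:neg} with $p=j+1$, the norms of these two vectors, raised to the power $-j$, are uniformly integrable. The difference of these powers therefore tends to zero in $L^1$ as $\Delta_0\to0$, uniformly in $X_0$ and $V_0$. When $\Delta_0$ is not small we use \eqref{eq:neg} alone. Altogether,
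\[
\E\big[\|\Delta_N\|^{-j}\mathbf 1_{\mathcal G}\mid\cF_0\big]\le2e^{-\theta N/10}\|\Delta_0\|^{-j}+C_N .
\]
Define $w=\frac18e^{\theta N/10}$ on $\mathcal G$ and $w=\frac14C_0^{-N}$ elsewhere. For a fixed large $N$ and some finite $C'$,
\begin{equation}\label{eq:fost}
\E\log w>0,\qquad\E\big[w\|\Delta_N\|^{-j}\mid\cF_0\big]\le\tfrac12\|\Delta_0\|^{-j}+C' .
\end{equation}

\emph{Step 3: finite potential.} Let $w_n$ be the weight of the block starting at time $nN$. Put
\[
\Gamma_n=\inf_{l\le n}\,w_lw_{l+1}\cdots w_{n-1},
\]
where the empty product is $1$. By the ergodic theorem, $0<\Gamma_n\le1$ almost surely. Also, $\Gamma_n$ is $\cF_{nN}$-measurable and $\Gamma_{n+1}\le\Gamma_nw_n$.

Start the second run at time $-nN$ from an independent draw of $\Pi$. The event $\mathcal E_n=\{\|\Delta_{-nN}\|^{-j}\le2^n\}$ has probability tending to one, since $\Pi$ has no atoms. Iterating \eqref{eq:fost} gives $\E[\Gamma_0\|\Delta_0\|^{-j}\mathbf 1_{\mathcal E_n}]\le1+2C'$. Truncate $\|\Delta_0\|^{-j}$ at a fixed level, let $n\to\infty$ using \eqref{eq:pull}, and remove the truncation. We obtain
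\[
\E\Big[\Gamma_0\int\|X_0-X'\|^{-j}\,\Pi_\omega(\dif X')\Big]\le1+2C' .
\]
Given $\omega$, the point $X_0$ has law $\Pi_\omega$. So, almost surely, the $j$-potential of $\Pi_\omega$ is finite $\Pi_\omega$-almost everywhere. Every set of positive measure then carries a nonzero measure of finite $j$-energy, and hence has Hausdorff dimension at least $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}

Constants are again independent of $d$. Proposition \ref{prop:up} gives the upper bound $\dKY+1$, which is trivial if $\dKY=d$.

By Theorem \ref{thm:vol}, $\max_i\Lambda_i\ge c$ and $\dKY\ge(s_*-o(1))d$. Concavity gives
\[
\Lambda_i\ge\frac cd\min\{i,\dKY-i\}\qquad\text{for }0\le i\le\dKY .
\]
By Theorem \ref{thm:two}, $\Lambda_4\le4\ell_1\le C/d$. So Proposition \ref{prop:low} applies with $j=\dKY-C_2$ for a large fixed integer $C_2$. This proves the lower bound.

Finally, $\lambda_{\min}(K)\,j/d\le s_{j,k}\le\lambda_{\max}(K)\,j/d$. The function $\Phi$ is positive on $(0,s_0)$ and negative on $(s_0,1)$. Fix $\eta>0$, let $\eta\le j/d\le1-\eta$, and let $d$ be large. By \eqref{eq:Lam}, $\Lambda_j>0$ if $\lambda_{\max}(K)\,j/d\le s_0-\eta$, and $\Lambda_j<0$ if $\lambda_{\min}(K)\,j/d\ge s_0+\eta$. This gives the remaining bounds on $\dKY/d$. \qed

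\end{document}
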